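\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,natbib}
\usepackage[ruled,vlined]{algorithm2e}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}\newtheorem{lemma}{Lemma}\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}\newcommand{\E}{\mathbb{E}}\newcommand{\I}{\mathbb{I}}
\newcommand{\KL}{\mathrm{KL}}\newcommand{\M}{\mathcal{M}}

\begin{document}
\title{Likelihood factorization and the cost of an unknown\\ transformation in semiparametric regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Counts, rounded measurements, and other ordered responses are often modeled as an unknown monotone transformation of a latent regression. Fast Bayesian methods learn the transformation from the marginal distribution of the responses alone. This paper determines what that separation discards and what it costs not to know the transformation. We prove that the exact likelihood factors into an iid marginal likelihood and the extended rank likelihood, with Kullback--Leibler error at most an explicit one-dimensional Fisher information. The bound does not grow with the sample size or the dimension of the regression, and it holds for every transformation and every pattern of ties. For Gaussian errors and any prior on bounded regression functions, the rank posterior is within $O(\log^2 n/\log\log n)$ nats of the posterior that knows the transformation, and this order is sharp. It follows that an unknown transformation has no first-order effect on nonparametric Bayes prediction risk, for discrete or continuous data. For continuous data and any bounded function class with a regularly varying nonparametric rate, the ranks attain the minimax risk of Gaussian regression, \emph{including the constant}. Finally, the usual conditions for posterior contraction give the same rate when the transformation is unknown and arbitrary.
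\end{abstract}

\section{Introduction}
Ordered responses rarely look Gaussian. They pile up at zero, stop at a boundary, cluster on round numbers, or mix a discrete part with a continuous one. \citet{KW21} handle such features by applying an unknown monotone map to a latent regression. They propose to infer this map through a \emph{surrogate likelihood} that treats the responses as independent and identically distributed (iid), and to carry over the guarantees that hold when the map is known. Their support for this program is a consistency theorem. Here we make both parts of the program quantitative for regression models of any dimension. We establish (i) a factorization of the exact likelihood whose error is bounded uniformly in the sample size, (ii) the exact order of the information lost by not knowing the map, (iii) first-order equality of risks with known and unknown maps, and (iv) posterior contraction rates under arbitrary ties.

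For data $\{(x_i,y_i)\}_{i=1}^n$, the model is
\begin{align}
y_i&=T(z_i),\label{tr}\\
z_i&=\mu_\theta(x_i)+\epsilon_i,\label{mod}
\end{align}
where the \emph{transformation} $T:\R\to\R$ is nondecreasing and otherwise arbitrary, the errors are iid with a known density, and $\theta$ may be infinite-dimensional. The \emph{cutpoint} of a response value $v$ is $\tau(v)=\sup\{z:T(z)\le v\}$, so that $y_i\le v$ if and only if $z_i\le\tau(v)$, almost surely.

\begin{example}
In \citet{KW21}, $T=h\circ g^{-1}$ for a rounding operator $h$ and an increasing function $g$. The cutpoints are the values of $g$ at the endpoints of the rounding intervals. This covers binary data, bounded or unbounded counts, and heaping.
\end{example}
\begin{example}
A strictly increasing $T$ gives the classical transformation model for continuous data. Flat pieces of $T$ add atoms, such as exact zeros or detection limits.
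\end{example}

The data suggest two simple likelihoods. The surrogate is $\prod_i p_Y(y_i)$, where $p_Y$ is the distribution of the response averaged over $x_1,\ldots,x_n$. The \emph{extended rank likelihood} and its posterior under a prior $\Pi$ are
\[
L(\theta;y)=P_\theta(z_i<z_j\text{ whenever }y_i<y_j),\qquad \Pi_R(d\theta\mid y)\propto L(\theta;y)\,\Pi(d\theta),
\]
and neither involves $T$. For discrete data, define $\omega$ by
\begin{equation}\label{decomp}
p(y\mid\theta,T)=\Big\{\prod_{i=1}^n p_Y(y_i)\Big\}\times N(y)L(\theta;y)\times\omega(y;\theta,T),
\end{equation}
where $N(y)$ is the number of distinct rearrangements of $y$. The logarithms of the first two factors are typically at least of order $n$. Our central result is that $\E|\log\omega|$ is \emph{bounded}, however large the sample, the regression model, or the number of distinct responses. The other results build on the inequality behind this bound.

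Section~\ref{sec-related} discusses earlier work. Section~\ref{sec-factor} gives the factorization and its Bayesian form. Section~\ref{sec-cost} treats information loss, prediction, minimax estimation, and posterior contraction. Section~\ref{disc} concludes, and Appendix~\ref{sec-proofs} contains the proofs.

\section{Related work}\label{sec-related}
\citet{KW21,KW23} apply the Bayesian bootstrap to the surrogate likelihood, identify the term that it omits, and argue from consistency that this term is negligible. They do not bound it. Their latent marginal distribution is averaged over $\theta$, whereas ours is conditional on $\theta$. The product of marginal and rank likelihoods in \eqref{decomp} was proposed as a composite likelihood by \citet{GHC16} for a Plackett--Luce model, and \citet{FK24} combine a rank posterior with separate inference for the margins of a copula. Our contribution is an error bound for such a product.

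Rank likelihoods for regression and for tied data are due to \citet{P82,P84} and \citet{H07}. Their efficiency theory concerns a fixed number of parameters. \citet{BR97} treat continuous responses, \citet{HNW14} treat Gaussian copulas, and \citet{HB26} add binary responses. With ties, $L$ is not the probability mass function of a statistic, which obstructs the standard arguments. For instance, \citet{FG26} assume uniform convergence of the normalized log rank likelihood in order to obtain posterior concentration with mixed margins. For nonparametric regression functions, kernel methods estimate a smooth transformation at rate $n^{-1/2}$ \citep{CKK15}. That work allows unknown error distributions, which we do not. On the other hand, we assume no smoothness of either $T$ or $\mu_\theta$.

For iid observations, ranks and order statistics are independent \citep{HS67}. For observations that are not identically distributed, \citet{HNW24} show that the order statistics \emph{alone} are within bounded $\chi^2$ divergence of those of an iid sample, and they combine this with covering numbers to bound mutual information. Theorem~\ref{thm-factor} bounds the corresponding relative entropy \emph{conditionally on the ranks}, which is what regression requires.

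We borrow several tools. The main one is the logarithmic Sobolev inequality on the sphere \citep{MW82}; see \citet{S00} for Dirichlet versions. We also use the covering and progressive mixture arguments of \citet{YB99}, moment comparison for Gaussian mixtures \citep{WY20}, and the testing approach to contraction \citep{GV07}. Revealing a few extra observations to turn an information bound into a variance bound resembles the argument of \citet{M08}.

\section{Separating the marginal from the regression}\label{sec-factor}
We first allow a general latent model. Let $z_1,\ldots,z_n$ be independent with joint law $P$ and densities $p_1,\ldots,p_n$. Assume that the densities are positive and locally Lipschitz on a common open interval, and zero outside it. Write $f=n^{-1}\sum_ip_i$, and let $F$ be its cumulative distribution function (CDF). Let $R$ be the ranks and $S$ the order statistics, so that $z_i=S_{R_i}$.

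For a law $Q$ on increasing vectors, define $P^Q$ by keeping the law of $R$ and drawing $S\sim Q$ independently. Let $Q_f$ be the law of a sorted iid sample of size $n$ from $f$.

\begin{theorem}\label{thm-factor}
For every $n$,
\begin{equation}\label{main}
\KL(P\,\|\,P^{Q_f})\le J:=\frac1n\sum_{i=1}^n\int\frac{F(1-F)}{f^2}\Big(\frac{p_i'}{p_i}-\frac{f'}{f}\Big)^2p_i\,dz.
\end{equation}
Moreover, $\KL(P\,\|\,P^{Q_{\tilde f}})\le J+n\KL(f\,\|\,\tilde f)$ for every density $\tilde f$.
\end{theorem}

The left side of \eqref{main} is the mutual information $I(R;S)$ plus the divergence of the law of $S$ from $Q_f$. The right side is an \emph{average} over the observations, and it vanishes in the iid case. The following examples evaluate it. We abbreviate $\mu_i=\mu_\theta(x_i)$, and write $\phi$ and $\Phi$ for the standard normal density and CDF.

\begin{example}\label{ex-gauss}
Let $\epsilon_i\sim N(0,1)$ and $|\mu_i|\le B$. The function $m=\sum_i\mu_ip_i/\sum_ip_i$ takes values in $[-B,B]$ and satisfies $fm'=n^{-1}\sum_i(\mu_i-m)^2p_i$. Hence
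\[
J=\int\frac{F(1-F)}{f}\,m'\,dz\le\sqrt{2\pi}\,Be^{2B^2}.
\]
Here we used $f\ge\phi(2B)$ on $[-B,B]$, and $F(1-F)/f\le\sqrt{\pi/2}$ elsewhere by Mills' ratio. Nothing else about the regression function enters.
\end{example}

\begin{example}
Quantile regression at level $\alpha$ uses asymmetric Laplace errors. If $|\mu_i|\le B$, the scores $p_i'/p_i$ agree outside $[-B,B]$. Inside, they differ by at most one and $f\ge\alpha(1-\alpha)e^{-2B}$. Thus $J\le Be^{2B}/\{8\alpha(1-\alpha)\}$.
\end{example}

\begin{example}\label{ex-sharp}
Let $n$ be even and $p_i(u)=1\pm a(2u-1)$ on $(0,1)$, with each sign used $n/2$ times. The left side of \eqref{main} equals $\sum_i\KL(p_i\|f)$ minus the divergence of the law of $R$ from uniform. As $a\to0$, these terms are $na^2/6$ and $n^2a^2/\{6(n+1)\}$, while $J=2a^2/3$, all up to $o(a^2)$. The ratio of the two sides of \eqref{main} tends to $n/\{4(n+1)\}$. So the constant is optimal within a factor of four, and it cannot be replaced by a sequence tending to zero.
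\end{example}

Theorem~\ref{thm-factor} applies to discrete data because the extended rank likelihood is an \emph{exact} likelihood under $P^Q$. From now on, $P_\theta$, $f_\theta$, $F_\theta$, and $J(\theta)$ denote the quantities above under \eqref{mod}.

\begin{lemma}\label{lem-erl}
Under $P_\theta^Q$, the sorted responses are $T(S)$ with $S\sim Q$. Given the sorted responses, each rearrangement $y$ has probability $L(\theta;y)$.
\end{lemma}

\subsection{Decoupled posterior inference}
Up to null sets, every transformation can be written as $T=F_Y^{-1}\circ F_\theta$, where $F_Y$ is the marginal CDF of the response. We may therefore parametrize the model by $(\theta,F_Y)$. For a prior $\Lambda$ on $F_Y$, let $\Lambda(\cdot\mid y)$ be the posterior that treats the responses as iid from $F_Y$. It is conjugate when $\Lambda$ is a Dirichlet process.

\begin{corollary}\label{cor-post}
(i) For every $\theta$ and every $T$ with countable range, the remainder in \eqref{decomp} satisfies $\E_{\theta,T}|\log\omega|\le J(\theta)+1$.

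(ii) For any independent priors $\theta\sim\Pi$ and $F_Y\sim\Lambda$, the exact joint posterior satisfies
\[
\E\,\KL\big\{p(\theta,F_Y\mid y)\,\big\|\,\Pi_R(\cdot\mid y)\otimes\Lambda(\cdot\mid y)\big\}\le\int J(\theta)\,\Pi(d\theta),
\]
where the expectation is under the prior predictive distribution.
\end{corollary}

Algorithm~\ref{alg} samples this product. Its first step is the marginal step of \citet{KW21}. Its second step draws from a selection distribution, as theirs does, but the constraint region does not depend on the transformation.

\begin{algorithm}[h]
\begin{enumerate}
\item Draw $F_Y^*\sim\Lambda(\cdot\mid y)$. In the Bayesian bootstrap limit, $F_Y^*(v)=\sum_i\alpha_i\I\{y_i\le v\}$ with $\alpha\sim\mbox{Dirichlet}(1,\ldots,1)$.
\item Independently, draw $\theta^*\sim\Pi_R(\cdot\mid y)$.
\item Set $\tau^*(v)=F_{\theta^*}^{-1}\{F_Y^*(v)\}$.
\end{enumerate}
\caption{Decoupled sampler for the regression and the cutpoints.}\label{alg}
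\end{algorithm}

\section{The cost of an unknown transformation}\label{sec-cost}
In this section $\epsilon_i\sim N(0,1)$, $n\ge3$, and we identify $\theta$ with the regression function $\mu$. An oracle who knows $T$ uses the exact posterior $\Pi_T(\cdot\mid y)$. We measure the oracle's advantage by
\[
\Delta_n(\Pi,T)=\E\,\KL\{\Pi_T(\cdot\mid y)\,\|\,\Pi_R(\cdot\mid y)\},
\]
where $\mu\sim\Pi$ and $y$ follows \eqref{tr}--\eqref{mod}. For strictly increasing $T$, this equals $I(\mu;z)-I(\mu;R)$, the information destroyed by ranking.

\begin{theorem}\label{thm-price}
Let the covariates be fixed and arbitrary.
\begin{enumerate}
\item[(i)] If $\max_i|\mu_i|\le B$ almost surely under $\Pi$, then $\sup_T\Delta_n(\Pi,T)\le C_B\log^2n/\log\log n$.
\item[(ii)] For every prior, $\sup_T\Delta_n(\Pi,T)\le C(\E\max_i\mu_i^2+\log n)\log^2n$, with $C$ universal.
\item[(iii)] For every $B>0$, distinct covariates, and all large $n$, some prior as in (i) has $\Delta_n(\Pi,T)\ge c_B\log^2n/\log\log n$ for every strictly increasing $T$, where $c_B>0$.
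\end{enumerate}
\end{theorem}

Part (ii) gives $O(\log^3n)$ for any Gaussian process prior with bounded mean and variance, and for sums of trees with Gaussian leaves of bounded total variance. In nonparametric problems the total information is typically a power of $n$, so the loss is of lower order. The rate in (i) and (iii) is the cumulative cost of learning the Gaussian mixture $f_\theta$; compare the squared Hellinger rate $\log n/(n\log\log n)$ of \citet{CW26}. Theorem~\ref{thm-factor} shows that only a bounded amount is lost beyond this.

\subsection{Prediction for discrete and continuous data}
Now let the covariates be iid from $P_X$, let $\|\cdot\|$ be the $L^2(P_X)$ norm, and average $\Delta_n$ over the covariates. The target is the conditional CDF $H_v(x)=\Phi\{\tau(v)-\mu(x)\}$. Let $e_n(T,v)$ be the Bayes risk $\E\|\hat H-H_v\|^2$ of the oracle with $n$ observations.

\begin{theorem}\label{thm-pred}
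Let $\Pi$ be any prior with $b=\E\|\mu\|_\infty<\infty$, and let $k\ge1$. There are estimators $\hat H_v$, based on $n+k$ observations and depending on neither $T$ nor $P_X$, such that for every $T$ and $v$,
\[
\E\|\hat H_v-H_v\|^2\le e_n(T,v)+\frac{\Delta_n(\Pi,T)+1+\log\{2\sqrt k\,(b+k+1)\}}{2k}.
\]
\end{theorem}

The leading constant is one. If $\E\|\mu\|_\infty^2<\infty$ and $ne_n/\log^3n\to\infty$, the remainder is $o(e_n)$ for some $k=o(n)$. A vanishing fraction of extra data therefore replaces knowledge of $T$. For bounded counts, summing over $v$ gives the same conclusion for the excess ranked probability score.

\subsection{Minimax estimation over arbitrary function classes}
For continuous data there is a frequentist counterpart for $\mu$ itself. Let $\M$ be any class of measurable functions bounded by $B$. The intercept is not identified, so rank estimators target $\mu^\circ=\mu-\int\mu\,dP_X$. Define
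\[
\rho_n=\inf_{\hat\mu}\sup_{\mu\in\M}\E\|\hat\mu-\mu\|^2,\qquad
\rho_n^R=\inf_{\hat\mu}\sup_{\mu\in\M}\E\|\hat\mu-\mu^\circ\|^2.
\]
The first infimum is over functions of $(x_i,z_i)_{i\le n}$ and the second is over functions of $(x_i,R_i)_{i\le n}$. Both may depend on $\M$ and $P_X$. The ranks are observed whenever $T$ is strictly increasing.

\begin{theorem}\label{thm-minimax}
For all $B,\delta>0$ there are $\eta,C>0$, depending only on $(B,\delta)$, with the following property. For every $\M$ and $P_X$, every $m$ with $\rho_m\le\eta$, and all $1\le k\le n$,
\[
\rho_{n+k}-\frac{1+B^2}{n+k}\le\rho^R_{n+k}\le(1+\delta)\rho_n+C\Big\{\frac{\log^2n}{k}+e^{-n/(Cm)}\Big\}.
\]
In particular, if $\rho_n$ is regularly varying, $\rho_n\to0$, and $n\rho_n/\log^2n\to\infty$, then $\rho_n^R/\rho_n\to1$.
\end{theorem}

The class may be defined by smoothness, shape, sparsity, or composition, and its minimax risk need not be known. Whatever sharp constant holds for Gaussian regression also holds under an unknown transformation. The inequality is uniform, so it also applies to classes and designs that change with $n$.

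\subsection{Posterior contraction with arbitrary ties}
Finally, we give a frequentist guarantee for Algorithm~\ref{alg}. Fix the covariates and write $\|\mu\|_n^2=n^{-1}\sum_i\mu_i^2$. We use the distance
\[
d_n(\mu,\mu_0)=\inf_{c\in\R}\big\|\min(|\mu-\mu_0-c|,1)\big\|_n,
\]
where the truncation accommodates unbounded priors.

\begin{theorem}\label{thm-contract}
Let the data follow $(\mu_0,T_0)$, which may depend on $n$, with $|\mu_0|\le B$. Suppose that the true marginal CDF satisfies $\kappa\le F_{Y,0}(v_*)\le1-\kappa$ for some $v_*$ and a fixed $\kappa>0$. Let $\varepsilon_n\to0$ with $n\varepsilon_n^2\ge\log n$. Suppose there are sets $\M_n$, each covered by $e^{C_1n\varepsilon_n^2}$ balls of $\|\cdot\|_n$-radius $\varepsilon_n$, such that
\[
\Pi(\|\mu-\mu_0\|_n\le\varepsilon_n)\ge e^{-n\varepsilon_n^2},\qquad\Pi(\M_n^c)\le e^{-4n\varepsilon_n^2}.
\]
Then there is $M=M(B,\kappa,C_1)$ such that $\Pi_R\{d_n(\mu,\mu_0)>M\varepsilon_n\mid y\}\to0$ in probability. Moreover, with probability tending to one, a draw from Algorithm~\ref{alg} with the Bayesian bootstrap satisfies
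\[
\sup_v\frac1n\sum_{i=1}^n\big|\Phi\{\tau^*(v)-\mu^*(x_i)\}-P(y_i\le v)\big|\le3M\varepsilon_n.
\]
\end{theorem}

These are the usual prior conditions for Gaussian regression \citep{GV07}, verified for Gaussian processes by \citet{VZ08}. The only requirement on $T_0$ is that the response is not asymptotically constant.

\section{Conclusion}\label{disc}
The marginal distribution and the regression can be separated at a bounded cost in relative entropy, for any pattern of ties and any dimension. With Gaussian errors, discarding the marginal altogether costs only a polylogarithmic amount of information. This is too little to change nonparametric risks to first order, and contraction rates are also preserved.

The results have limits. The error in Theorem~\ref{thm-factor} is bounded, but we do not claim that it vanishes or that Algorithm~\ref{alg} gives exactly calibrated credible sets. Theorem~\ref{thm-minimax} is nonconstructive and concerns continuous data; its counterpart for discrete data, Theorem~\ref{thm-pred}, is a statement about Bayes risk. We also assume that the latent model is correct, and we do not study the cost of sampling from $\Pi_R$.

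\appendix
\section{Proofs and technical details}\label{sec-proofs}
Constants $C,c>0$ may change from line to line. We use the logarithmic Sobolev inequality for the uniform probability on the unit sphere $\mathbb S^d$ \citep{MW82}: if $\psi\in H^1(\mathbb S^d)$ and $\int\psi^2=1$, then $\int\psi^2\log\psi^2\le(2/d)\int|\nabla\psi|^2$. Let $\Gamma(u,u')=\min(u,u')-uu'$. This is the Brownian bridge covariance, so it is positive semidefinite.

\begin{proof}(Theorem~\ref{thm-factor})
Assume $J<\infty$. The variable $U_i=F(z_i)$ has density $c_i=(p_i/f)\circ F^{-1}$ on $(0,1)$. These densities are positive and locally Lipschitz, and
\begin{equation}\label{sumc}
\sum_ic_i\equiv n,\qquad nJ=\sum_i\E\{\Gamma(U_i,U_i)\sigma_i^2\},\qquad\text{where }\sigma_i=c_i'(U_i)/c_i(U_i).
\end{equation}
Let $\nu$ be the uniform law on $\{0<s_1<\cdots<s_n<1\}$. Given $R=r$, the sorted $U_i$ have $\nu$-density $\lambda_r(s)\propto\prod_ic_i(s_{r_i})$. Therefore $\KL(P\|P^{Q_f})=\E\int\lambda_R\log\lambda_R\,d\nu$.

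Let $\zeta$ be uniform on $\mathbb S^{2n+1}\subset\mathbb C^{n+1}$ and put $s_k=|\zeta_1|^2+\cdots+|\zeta_k|^2$. The $|\zeta_k|^2$ are jointly Dirichlet$(1,\ldots,1)$, so $s\sim\nu$. The spherical gradient of $s_k$ is $2\{(\zeta_1,\ldots,\zeta_k,0,\ldots,0)-s_k\zeta\}$, which gives $\langle\nabla s_k,\nabla s_l\rangle=4\Gamma(s_k,s_l)$. Thus $\psi=\lambda_r^{1/2}\circ s$ satisfies
\[
\int|\nabla\psi|^2=\E\Big\{\sum_{i,j}\Gamma(U_i,U_j)\sigma_i\sigma_j\,\Big|\,R=r\Big\}.
\]
Each summand is absolutely integrable, by \eqref{sumc} and $\Gamma(u,u')^2\le\Gamma(u,u)\Gamma(u',u')$. Also, $\psi$ is bounded because $c_i\le n$, and it is locally Lipschitz off $\{\zeta_1=0\}\cup\{\zeta_{n+1}=0\}$. That set has codimension two, so it is removable and $\psi\in H^1$. Applying the logarithmic Sobolev inequality and averaging over $R$ gives
\[
\KL(P\|P^{Q_f})\le\frac{2}{2n+1}\sum_{i,j}\E\{\Gamma(U_i,U_j)\sigma_i\sigma_j\}.
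\]

The expectation is now unconditional, so the $U_i$ are independent. The diagonal terms sum to $nJ$. The term with $i\ne j$ equals
\[
A_{ij}=\iint\Gamma(u,u')c_i'(u)c_j'(u')\,du\,du'.
\]
This integral converges absolutely also when $i=j$, since $\int\Gamma(u,u)^{1/2}|c_i'(u)|\,du<\infty$. By \eqref{sumc}, $\sum_ic_i'=0$, so $\sum_{i,j}A_{ij}=0$. Hence $\sum_{i\ne j}A_{ij}=-\sum_iA_{ii}\le0$, and the divergence is at most $2nJ/(2n+1)\le J$.

Replacing $Q_f$ by $Q_{\tilde f}$ adds $\sum_i\E\log\{f(z_i)/\tilde f(z_i)\}=n\KL(f\|\tilde f)$.
\end{proof}

\begin{proof}(Lemma~\ref{lem-erl})
The vector $T(S)$ is sorted and independent of $R$, and the $i$th response is $T(S_{R_i})$. The responses equal a given rearrangement $y$ of $T(S)$ exactly when $R_i<R_j$ for all pairs with $y_i<y_j$. This event has probability $L(\theta;y)$.
\end{proof}

\begin{proof}(Corollary~\ref{cor-post})
Take $Q=Q_{f_\theta}$, so that $T(S)$ is a sorted iid sample from $F_Y$. By Lemma~\ref{lem-erl}, $\omega$ is the likelihood ratio of $y$ under $P_\theta$ and $P_\theta^Q$. Theorem~\ref{thm-factor} and data processing give $\E\log\omega\le J(\theta)$. Since $\E(\log\omega)_-\le1/e$, part (i) follows.

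For (ii), compare the joint laws of $(\theta,F_Y,y)$ obtained from $P_\theta$ and from $P_\theta^Q$. Their divergence is at most $\int J\,d\Pi$, and by the chain rule it bounds the expected divergence of the posteriors. Under the second law, $(F_Y,T(S))$ is independent of $\theta$, and the arrangement of the responses has conditional probability $L(\theta;y)$. The posterior under that law is therefore the stated product.
\end{proof}

\begin{proof}(Theorem~\ref{thm-price})
If $Q$ does not depend on $\mu$, Lemma~\ref{lem-erl} shows that the posterior in the model $\{P_\mu^Q\}$ is $\Pi_R$. The chain rule and data processing then give
\begin{equation}\label{reduce}
\sup_T\Delta_n(\Pi,T)\le\int\KL(P_\mu\|P_\mu^Q)\,\Pi(d\mu).
\end{equation}

\emph{Part (i).} Let $K=\lceil3\log n/\log\log n\rceil$. Group the distributions on $[-B,B]$ by their first $K$ moments, rounded to multiples of $1/n$. The number $N$ of groups satisfies $\log N\le C_BK\log n$.

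Let $G$ and $\tilde G$ lie in one group, and let $d_k$ be the difference of their $k$th moments about the mean of $\tilde G$. Then $|d_k|\le(1+B)^k/n$ for $k\le K$, and $|d_k|\le2(2B)^k$ for all $k$. Translate that mean to zero. Jensen's inequality gives $\phi*\tilde G\ge e^{-B^2/2}\phi$. Also $(\phi*G-\phi*\tilde G)/\phi=\sum_kd_k\mathrm{He}_k/k!$, where $\mathrm{He}_k$ are the Hermite polynomials. Consequently,
\[
\KL(\phi*G\,\|\,\phi*\tilde G)\le\chi^2(\phi*G\,\|\,\phi*\tilde G)\le e^{B^2/2}\sum_k\frac{d_k^2}{k!}\le\frac{C_B}{n},
\]
because $\log K!=\{3+o(1)\}\log n$. Choose one $\tilde G$ from each group, and let $Q$ be the uniform mixture of the laws $Q_{\phi*\tilde G}$. The latent marginal is $\phi*G$, with $G$ the empirical law of the $\mu_i$. Theorem~\ref{thm-factor} and Example~\ref{ex-gauss} therefore bound the integrand in \eqref{reduce} by $\log N+C_B$.

\emph{Part (ii).} Let $\mathcal P$ consist of all mixtures of the densities on $(0,1)$ proportional to $e^{\beta u-\alpha u^2}$, with $|\beta|\le2$ and $0\le\alpha\le1/2$. Its members are uniformly bounded below on $(0,1)$ and have uniformly bounded logarithmic derivatives. So $J\le C$ for any finite collection of them. They are also entire and uniformly bounded on the complex disc of radius two, so their $k$th Taylor coefficients are at most $C2^{-k}$. Rounding the first $\lceil\log_2n\rceil$ coefficients to multiples of $n^{-2}$ yields a sup-norm $C/n$-net $\mathcal P_n\subset\mathcal P$ with $\log|\mathcal P_n|\le C\log^2n$. Every member of $\mathcal P$ is within relative entropy $C/n^2$ of this net.

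Fix $\mu$, and let $A$ be the least positive integer that bounds all $|\mu_i|$ and $|z_i|$. Split $[-A,A]$ into $2A^2$ bins of width $1/A$. Condition on $A$ and on the bin of each $z_i$. Since the integers are bin endpoints, the value of $A$ imposes no constraint beyond the bins. Thus the $z_i$ remain independent, and their densities belong to $\mathcal P$ after each bin is rescaled to $(0,1)$.

Let $W$ record $A$, the bin counts, and for each bin the element of $\mathcal P_n$ nearest to the average of these densities, with a fixed choice for empty bins. Let $Q_W$ be the law obtained by drawing the recorded number of iid points from the recorded density in each bin, and sorting. The weights $q(W)=2^{-A}\{(n+1)|\mathcal P_n|\}^{-2A^2}$ sum to at most one. Hence there is a probability $Q\ge\sum_wq(w)Q_w$ that does not depend on $\mu$.

Since $W$ is a function of $(R,S)$, the conditional densities satisfy $p(S\mid R)\le p(S\mid R,W)$. Therefore
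\[
\KL(P_\mu\|P_\mu^Q)\le\E\log\frac1{q(W)}+\E\,\KL\{P_\mu(S\in\cdot\mid R,W)\,\|\,Q_W\}.
\]
Knowing $(R,W)$ is equivalent to knowing $A$, the bin of each observation, and the ranks within bins. Theorem~\ref{thm-factor}, applied conditionally in each nonempty bin, bounds the second term by $C\E A^2$. The first term is at most $C\E A^2\log^2n$. Finally, $\E A^2\le C(\max_i\mu_i^2+\log n)$, and \eqref{reduce} gives the claim.

\emph{Part (iii).} Let $K=\lfloor\log n/(2\log\log n)\rfloor$, so that $K!\le\sqrt n$ for large $n$. Draw $\beta_1,\ldots,\beta_K$ iid uniform on $[-1/K,1/K]$. Given $\beta$, draw the $\mu_i$ iid from the density
\[
\frac1{2B}\Big\{1+\sum_{k=1}^K\beta_k\ell_k(t/B)\Big\},\qquad|t|\le B,
\]
where the Legendre polynomials $\ell_k$ satisfy $|\ell_k|\le1$ on $[-1,1]$. Given $\beta$ the $z_i$ are iid, so $R$ is independent of $(\beta,S)$. Since $z$ depends on $\beta$ only through $\mu$,
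\[
\Delta_n=I(\mu;S\mid R)\ge I(\beta;S\mid R)=I(\beta;z).
\]
Orthogonality gives $\beta_k=(2k+1)\E\{\ell_k(\mu_i/B)\mid\beta\}$, and the absolute coefficients of $\ell_k$ sum to at most $3^k$. For $|t|\le B$,
\[
\E\,\mathrm{He}_j(t+\epsilon)=t^j,\qquad\E\,\mathrm{He}_j(t+\epsilon)^2=\sum_{l=0}^j\binom jl^2t^{2(j-l)}\,l!\le j!\,(1+B)^{2j}.
\]
Replacing each moment of $\mu_i$ by the sample mean of $\mathrm{He}_j(z_i)$ therefore estimates $\beta_k$ with mean squared error at most $C_B^KK!/n\le n^{-1/3}$, for large $n$. The Gaussian maximum entropy bound yields
\[
I(\beta;z)\ge K\big\{\log(2/K)-\tfrac12\log(2\pi e\,n^{-1/3})\big\}\ge cK\log n.\qedhere
\]
\end{proof}

Theorems~\ref{thm-pred} and~\ref{thm-minimax} share a lemma. Let $\mu\sim\Pi$ and $\mathcal D=(x_i,y_i)_{i\le n}$, and let the thresholds $t_1,\ldots,t_K\in[-\infty,\infty]$ be functions of $\mathcal D$. For $j=1,\ldots,k$, draw $l_j$ independently and uniformly from $\{1,\ldots,K\}$. Define
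\[
V_j=\I\{z_{n+j}\le t_{l_j}\},\qquad\mathcal V_j=(x_{n+i},l_i,V_i)_{i\le j},\qquad H_{jl}(x)=\E[\Phi\{t_l-\mu(x)\}\mid\mathcal D,\mathcal V_j].
\]

\begin{lemma}\label{lem-seq}
There are functions $\hat H_{jl}$, determined by $\Pi_R(\cdot\mid y_1,\ldots,y_n)$ and $\mathcal V_j$, such that
\[
\frac2K\sum_{j=0}^{k-1}\sum_{l=1}^K\E\|H_{jl}-\hat H_{jl}\|^2\le\Delta_n(\Pi,T)+1+K\log\{2\sqrt k\,(b+k+1)\}.
\]
\end{lemma}
\begin{proof}
Use a working prior in which $\mu\sim\Pi_R(\cdot\mid y_1,\ldots,y_n)$ and, given $\mu$, the thresholds are iid uniform on $[-A,A]$ with $A=\|\mu\|_\infty+k+1$. Let $\hat H_{jl}$ be its predictive probability given $\mathcal V_j$. By Pinsker's inequality and the chain rule, the left side is at most the expected divergence of the law of $\mathcal V_k$ given $\mathcal D$ from its working law. Adjoining $\mu$ to both laws bounds this by
\[
\Delta_n+\E\,\KL\Big(P_{\mu,t}\,\Big\|\,(2A)^{-K}\int_{[-A,A]^K}P_{\mu,t'}\,dt'\Big),
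\]
where $P_{\mu,t}$ is the law of $\mathcal V_k$ given $\mu$ and the thresholds.

Restrict the integral to a subcube of side $k^{-1/2}$ that contains the projection of $t$ onto $[-A,A]^K$. This costs $K\log(2A\sqrt k)$. For $t'$ in the subcube, each observation contributes at most $1/k$ to $\KL(P_{\mu,t}\|P_{\mu,t'})$. Indeed, if $|t_l|\le A$, data processing gives the bound $(t_l-t_l')^2/2$. Otherwise the contribution is at most $-\log\Phi(k)\le1/k$. Convexity of relative entropy and $\E\log A\le\log(b+k+1)$ finish the proof.
\end{proof}

\begin{proof}(Theorem~\ref{thm-pred})
Take $K=1$ and $t_1=\tau(v)$, so that $V_j=\I\{y_{n+j}\le v\}$ is observed. By orthogonality of conditional expectations,
\[
\E\|H_v-\hat H_{j1}\|^2=\E\|H_v-H_{j1}\|^2+\E\|H_{j1}-\hat H_{j1}\|^2.
\]
The first term on the right is at most $e_n(T,v)$. Set $\hat H_v=k^{-1}\sum_{j<k}\hat H_{j1}$, and apply Jensen's inequality and Lemma~\ref{lem-seq}.
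\end{proof}

\begin{proof}(Theorem~\ref{thm-minimax})
For the lower bound, center any rank estimator and add the sample mean of the $z_i$, which has variance at most $(1+B^2)/(n+k)$.

For the upper bound, take $T$ to be the identity. We may restrict to estimators bounded by $2B$. As functions of the covariates, the ranks, and the evaluation point, they form a convex, weakly compact subset of the $L^2$ space of $P_X^{n+k+1}$ times counting measure. Each risk is convex and weakly lower semicontinuous on this set. By the minimax theorem \citep{F53}, $\rho^R_{n+k}$ is the supremum of the Bayes risks of finitely supported priors on $\M$. Fix such a prior. Below, $C$ depends only on $(B,\delta)$ and $C_0$ depends only on $B$.

\emph{Step 1: thresholds.} Choose $D\ge1$ with $\E(|t+\epsilon|-D)_+\le\delta$ for all $|t|\le B$. Put $u_1=\Phi(-D-B)/2$ and $D'=B-\Phi^{-1}(u_1/2)$. Take levels $u_1<\cdots<u_K=1-u_1$ that include $u_{l_0}=1/2$ and have gaps at most $s=\min\{u_1/2,\delta\phi(D'+B)/3\}$. Let $t_l=S_{\lceil nu_l\rceil}$ be the corresponding order statistics of the first $n$ observations. Let $E$ be the event that
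\[
-D'\le t_1\le-D,\qquad D\le t_K\le D',\qquad|t_{l_0}|\le B+1,\qquad\max_l(t_{l+1}-t_l)\le\delta.
\]
The population CDF of $z$ lies between $\Phi(t-B)$ and $\Phi(t+B)$, and its density is at least $\phi(|t|+B)$. So $E$ holds whenever this CDF is within $s$ of $u_l$ at every $t_l$. The Dvoretzky--Kiefer--Wolfowitz inequality gives $P(E^c)\le Ce^{-n/C}$.

\emph{Step 2: two copies of the oracle.} By Lemma~\ref{lem-seq} and Theorem~\ref{thm-price}(i), some $j<k$ has $\sum_l\E\|H_{jl}-\hat H_{jl}\|^2\le C\log^2n/k$. Fix this $j$ and drop it from $H_{jl}$. Let $\mathcal F$ be generated by the first $n$ covariates, the ranks of $z_1,\ldots,z_n$, and $\mathcal V_j$. Let $\mathcal G=\mathcal F\vee\sigma(S)$. Apart from the independent indices $l_i$, the field $\mathcal F$ uses only the covariates and ranks of the $n+k$ observations.

Write $a(x)=\E\{\mu(x)\mid\mathcal G\}$ and $w(x)=\mathrm{Var}\{\mu(x)\mid\mathcal G\}$, and let a bar denote integration against $P_X$. Then $\E\bar w\le\rho_n$. Let $(t_l',H_l',a',w',E')$ be computed from a second copy of $S$, conditionally independent given $\mathcal F$. The Bayes risk for the ranks is at most
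\begin{equation}\label{pyth}
\E\|\mu^\circ-\E(\mu^\circ\mid\mathcal F)\|^2=\E\|\mu^\circ-a^\circ\|^2+\tfrac12\E\|(a-a')^\circ\|^2\le\rho_n+\tfrac12\E\|(a-a')^\circ\|^2.
\end{equation}
Since $\hat H_{jl}$ is $\mathcal F$-measurable, the function $d=\sum_l|H_l-H_l'|$ satisfies $\E\|d\|^2\le C\log^2n/k$.

\emph{Step 3: two pointwise bounds.} Work on $E\cap E'$. Taylor's theorem gives $|H_l-\Phi(t_l-a)|\le w$. Both $H_l$ and $\Phi(t_l-a)$ lie in $[\Phi(-D'-B),\Phi(D'+B)]$, where $\Phi^{-1}$ is $C$-Lipschitz. Comparing the two copies,
\[
|(a-a')-(t_l-t_l')|\le C(w+w'+d).
\]
For $l=l_0$ this holds with $C_0$ in place of $C$, because $|t_{l_0}|,|t_{l_0}'|\le B+1$. Put $\gamma=\bar a-\bar a'$ and $\xi=d+\bar d+\bar w+\bar w'$. Integrating the last display gives $|t_l-t_l'-\gamma|\le C\xi$ for every $l$. The case $l=l_0$ then yields
\begin{equation}\label{first}
|a-a'-\gamma|\le C_0(w+w')+C\xi.
\end{equation}

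Next, the step function $t_1+\sum_{l<K}(t_{l+1}-t_l)\I\{z>t_l\}$ differs from $z$ by at most $\delta+(|z|-D)_+$. Take its predictive expectation at $x$ given $\mathcal G$. This shows that
\[
\Psi=t_1+\sum_{l<K}(t_{l+1}-t_l)(1-H_l)
\]
satisfies $|\Psi-a|\le2\delta$. The bounds on $t_l-t_l'-\gamma$ and the definition of $d$ give $|\Psi-\Psi'-\gamma|\le C\xi$. Hence
\begin{equation}\label{second}
|a-a'-\gamma|\le4\delta+C\xi.
\end{equation}

The squared minimum of two nonnegative numbers is at most their product. So \eqref{first} and \eqref{second} imply $|a-a'-\gamma|^2\le8C_0\delta(w+w')+C\xi^2$. Off $E\cap E'$ we have $\|(a-a')^\circ\|^2\le4B^2$. Therefore
\begin{equation}\label{third}
\tfrac12\E\|(a-a')^\circ\|^2\le8C_0\delta\rho_n+C\big(\log^2n/k+\E\bar w^2+e^{-n/C}\big).
\end{equation}

\emph{Step 4: the term $\E\bar w^2$.} We use the median device of \citet{NY83}. Since $\rho_m\le\eta$, some estimator based on $m$ observations and bounded by $B$ has squared error at most $8\eta$ with probability at least $3/4$, uniformly over $\M$. Apply it to $\lfloor n/m\rfloor$ disjoint blocks. Let $\tilde\mu$ be an estimate that is within $2\sqrt{8\eta}$ of more than half of the estimates, or zero if there is none. By Hoeffding's inequality, $\|\tilde\mu-\mu\|^2\le72\eta$ outside an event $E_1$ of probability at most $e^{-\lfloor n/m\rfloor/8}$.

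Because $\tilde\mu$ is $\mathcal G$-measurable, $\bar w\le72\eta+4B^2P(E_1\mid\mathcal G)$. Multiplying by $\bar w\le B^2$ gives
\[
\E\bar w^2\le72\eta\rho_n+4B^4e^{-\lfloor n/m\rfloor/8}.
\]
Choose $\eta=\delta/(72C)$ with $C$ from \eqref{third}. Then \eqref{pyth} and \eqref{third} give the upper bound with $(8C_0+1)\delta$ in place of $\delta$. This suffices because $C_0$ does not depend on $\delta$.

For the last assertion, fix $m$ with $\rho_m\le\eta$ and split the sample so that $k/n\to\delta$. The remainder terms are $o(\rho_n)$. Regular variation makes the limit of $\rho_n/\rho_{n+k}$ a fixed power of $1+\delta$. Now let $\delta\to0$.
\end{proof}

\begin{proof}(Theorem~\ref{thm-contract})
Write $\varepsilon=\varepsilon_n$, and let $P_0$ be the true law of $y$. Fix $Q=Q_{f_{\mu_0}}$, and let $\tilde P_\mu$ be the law of $y$ under $P_\mu^Q$ and $T_0$. By Lemma~\ref{lem-erl}, $d\tilde P_\mu/d\tilde P_{\mu_0}=L(\mu;y)/L(\mu_0;y)$. By Theorem~\ref{thm-factor} and Example~\ref{ex-gauss}, $\KL(P_0\|\tilde P_{\mu_0})\le C$. So every event $A$ satisfies
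\begin{equation}\label{contig}
P_0(A)\log\{1/\tilde P_{\mu_0}(A)\}\le C+\log2.
\end{equation}

\emph{Step 1: the denominator.} The law $\tilde P_\mu$ is the image of $N(\mu,I_n)$ under a kernel that does not depend on $\mu$. Data processing for $\chi^2$ gives $\tilde\E_{\mu_0}\{L(\mu_0;y)/L(\mu;y)\}\le e^{n\|\mu-\mu_0\|_n^2}$. Restrict the prior to the $\varepsilon$-ball around $\mu_0$, and apply Jensen's and Markov's inequalities. This shows that the event
\[
E=\Big\{\int\frac{L(\mu;y)}{L(\mu_0;y)}\,\Pi(d\mu)\ge e^{-3n\varepsilon^2}\Big\}
\]
has $\tilde P_{\mu_0}(E^c)\le e^{-n\varepsilon^2}$.

\emph{Step 2: a test.} Let $V_i=\I\{y_i\le v_*\}$ and $\pi(\mu,t)=(\Phi(t-\mu_i))_{i\le n}$. Under $P_0$ the $V_i$ are independent with mean vector $\pi_0=\pi(\mu_0,t_0)$, where $|t_0|\le B+\Phi^{-1}(1-\kappa)$. Define
\[
\M_n'=\{\mu\in\M_n:d_n(\mu,\mu_0)>M\varepsilon\},\qquad\mathcal B=\{\pi(\mu,t):\mu\in\M_n',\ t\in\R\}.
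\]
For $s'$ in a bounded set, $|\Phi(s)-\Phi(s')|\ge c\min(|s-s'|,1)$. So every point of $\mathcal B$ is at distance at least $cM\varepsilon$ from $\pi_0$. Also $\|\pi(\mu,t)-\pi(\mu,t')\|_n^2\le|F_\mu(t)-F_\mu(t')|$. Hence $\mathcal B$ is covered by at most $e^{C_1n\varepsilon^2}(\varepsilon^{-2}+1)\le e^{(C_1+2)n\varepsilon^2}$ balls of radius $2\varepsilon$ that each meet $\mathcal B$.

Let $\varphi(V)=1$ if $V=0$, or if $\langle V-\pi_0,\pi-\pi_0\rangle_n\ge\|\pi-\pi_0\|_n^2/2$ for some center $\pi$. Otherwise let $\varphi(V)=0$. Each center has $r=\|\pi-\pi_0\|_n\ge(cM-2)\varepsilon$. By Hoeffding's inequality, the condition for this center holds with $P_0$-probability at most $e^{-nr^2/2}$. It fails with probability at most $e^{-nr^2/8}$ when the $V_i$ are independent with mean vector within $r/4$ of $\pi$. Also $P_0(V=0)\le e^{-\kappa n}$. For large $M$, it follows that $P_0(\varphi=1)\to0$, and that $\E(1-\varphi)\le e^{-5n\varepsilon^2}$ whenever the $V_i$ are independent with mean vector within $\varepsilon$ of $\mathcal B$.

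Under $\tilde P_\mu$ the $V_i$ are dependent. We condition on the boundary observation, as in the binary representation of \citet{HB26}. Generate the ranks from $z\sim N(\mu,I_n)$. If $V\ne0$, then $V$ equals $V^{(i)}=(\I\{z_j\le z_i\})_{j\le n}$ for some $i$. Given $z_i=t$, the coordinates of $V^{(i)}$ are independent, with mean vector within $n^{-1/2}\le\varepsilon$ of $\pi(\mu,t)$. Thus, for $\mu\in\M_n'$,
\[
\tilde\E_\mu(1-\varphi)\le\sum_i\E_\mu\{1-\varphi(V^{(i)})\}\le ne^{-5n\varepsilon^2}\le e^{-4n\varepsilon^2}.
\]

\emph{Step 3: contraction.} Steps 1 and 2 and Fubini's theorem give
\[
\tilde\E_{\mu_0}\big[\I_E(1-\varphi)\Pi_R(d_n>M\varepsilon\mid y)\big]\le e^{3n\varepsilon^2}\{\Pi(\M_n^c)+e^{-4n\varepsilon^2}\}\to0.
\]
So for each $\delta>0$, the event $\{\varphi=0,\ \Pi_R(d_n>M\varepsilon\mid y)>\delta\}$ has vanishing probability under $\tilde P_{\mu_0}$. By \eqref{contig}, the same holds under $P_0$. Together with $P_0(\varphi=1)\to0$, this proves the first claim.

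\emph{Step 4: conditional CDFs.} Fix $c\in\R$ and put $d=\|\min(|\mu^*-\mu_0-c|,1)\|_n$. Let $\tau_0$ be the true cutpoint function. The mean absolute difference between $\pi(\mu^*,\tau_0(v)+c)$ and $\pi(\mu_0,\tau_0(v))$ is at most $d$. By monotonicity, the mean absolute difference between $\pi(\mu^*,\tau^*(v))$ and $\pi(\mu^*,\tau_0(v)+c)$ equals
\[
|F_Y^*(v)-F_{\mu^*}\{\tau_0(v)+c\}|\le|F_Y^*(v)-F_{Y,0}(v)|+d.
\]
The supremum in the theorem is therefore at most $2d_n(\mu^*,\mu_0)+\|F_Y^*-F_{Y,0}\|_\infty$.

By symmetrization, the empirical CDF of the independent responses is uniformly within $O_P(n^{-1/2})$ of $F_{Y,0}$. The Bayesian bootstrap draw is uniformly within $O_P(n^{-1/2})$ of the empirical CDF, because partial sums of its weights are uniform order statistics. Since $n^{-1/2}=o(\varepsilon)$, the second claim follows.
\end{proof}

\end{document}
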